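# The Complexity of Finding Simple Elementary Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laird and Saul extrapolate a sequence by fitting an *elementary description* to it, preferring descriptions of least *delay* or least *latency* (size). On examples of type *pair* with total size $n$, their algorithm finds a description of least delay $k$ in time $n^{O(k)}$. We determine how far this can be improved for that type.

Minimizing delay is NP-hard, and under the Exponential Time Hypothesis (ETH) it cannot be done in time $f(k)n^{o(k)}$, even if the learner is also given a correct description of the entire stream. Delay $(1+\varepsilon)k$ is attainable in time $n^{O(1/\varepsilon)}$, and under ETH the order of this exponent is optimal. If the least latency is $\lambda$, then for each fixed $\varepsilon>0$ we find in polynomial time a description of latency $O(\min\{\lambda^2n^{\varepsilon},\ \lambda^3,\ \lambda n^{1/2+\varepsilon}\})$. Unless P = NP, neither $O(\lambda^{2-\varepsilon})$ nor $O(\lambda n^{1/2-\varepsilon})$ is attainable in polynomial time.

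## 1 Introduction

Consider the sequence of nested pairs

$$[0,1],\quad [0,[0,1]],\quad [0,[0,[0,1]]],\quad\ldots$$

One explanation stores the first term and builds each later term from its predecessor: $X=\langle[0,1]\mid \mathbf{cons}(0,X)\rangle$. Another splits the sequence into left and right halves before storing anything: $X=\mathbf{cons}(0,\langle1\mid X\rangle)$. A learner faces this choice, whether to store or to split, at every position in the examples. The choices interact, because a definition may refer only to streams met on the way down to it.

The algorithm of Laird and Saul [7] keeps every combination of choices, and its cost is exponential in the delay. Three questions arise. We answer them for the type *pair*, on which their analysis is carried out.

1. *Is the exponential cost inherent?* Under ETH it is, if we insist on the least delay, and knowing the whole stream does not remove it (Theorem 9 and Corollary 12).

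2. *Does it help to accept slightly more delay?* It does. Allowing a factor $1+\varepsilon$ reduces the time to $n^{O(1/\varepsilon)}$, whatever the delay (Theorem 8). Under ETH the exponent cannot be $o(1/\varepsilon)$.

3. *What about latency, on which their measure of confidence rests?* Here the best polynomial-time approximation ratio is $n^{1/2}$, up to factors $n^{\varepsilon}$, unless P = NP. Still, we can always find a description whose latency is polynomial in the optimum alone (Theorems 15 and 16).

## 2 Related Work

Elementary descriptions, delay and latency are due to Laird and Saul [7]. They prove the $n^{O(k)}$ bound and observe that their data structure grows exponentially when the delay is unbounded. They give no lower bound for the problem itself and no approximation algorithm. A conference paper with Dunning [8] followed. Its full text was not available to us, so our comparisons are with [7]. We know of no later improvement.

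Two classical problems provide a scale. The shortest linear recurrence fitting a sequence over a field can be found with polynomially many operations [9]. The smallest finite automaton consistent with labeled strings is NP-hard to find [5], and Pitt and Warmuth [10] showed that it is NP-hard even to find one of size polynomial in the optimum. Our results place elementary descriptions between the two.

We borrow several ideas. The iteration in Section 4 is the usual computation of the greatest solution of max-closed constraints [6]; the work lies in bringing our problem into that form. Encoding a truth value by two crossing blocks, as in Section 6.4, is familiar from constrained subsequence problems [1].

Besides the NP-completeness of 3-SAT and CLIQUE, we use two published results.

- Deciding whether an $m$-vertex graph has a $K$-clique is W[1]-hard [4]. Under ETH it has no $f(K)m^{o(K)}$-time algorithm for any computable $f$ [3].
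- Let a digraph with nonnegative edge costs, a root, and $T$ terminals reachable from the root be given. For each fixed $\delta>0$, one can find in polynomial time a subgraph connecting the root to all terminals at cost $O(T^\delta)$ times the minimum [2]. This is the *directed Steiner tree* problem.

## 3 Data Types and Structures

### 3.1 Pairs and Samples

An object of type *pair* is an atom or a *composite* $[x,y]$ of two such objects. Our lower bounds use only the atoms 0 and 1. The size $|x|$ is the number of atom occurrences in $x$. The *comb* of a word $a_1\cdots a_r$ is $[a_1,[a_2,\ldots[a_{r-1},a_r]\ldots]]$.

A *position* is a word $p$ over $\{L,R\}$, and $x/p$ is the subterm of $x$ at $p$, if there is one. An undefined subterm has size 0. Every position counts as a prefix of itself.

A *sample* is a list $x_0,\ldots,x_{N-1}$, written out in full, of size $n=\sum_t|x_t|$. We write $P$ for the set of positions of $x_{N-1}$. For $p\in P$, let $\tau(p)$ be the least $t\le N$ such that $x_u/p$ is composite whenever $t\le u<N$.

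### 3.2 Descriptions

We restate the proper elementary descriptions of [7] as trees.

**Definition 1** A *description* is a finite tree in which each node defines a stream. There are four kinds of node:

- an *initial-value* node $\langle v\mid T\rangle$, whose stream is $v$ followed by the stream of its child $T$;
- a *split* $\mathbf{cons}(T_1,T_2)$, which pairs the streams of its children term by term;
- an *atom*, a leaf defining a constant stream;
- a *reference*, a leaf defining the same stream as an ancestor, called its *target*.

The *time* of a node is the number of initial-value nodes strictly above it. Its *position* records the turns taken at the splits above it. We name a node by its position and time. The time of a reference must exceed that of its target, and the difference is its *shift*.

The *depth* of a description is the largest time of a node, and the *delay* is the depth plus one. The *latency* is the number of leaves plus the total size of the initial values. A description *fits* the sample if the stream at its root begins with $x_0,\ldots,x_{N-1}$.

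**Example:** The two descriptions in Section 1 have delay 2, and latencies 4 and 3.

**Lemma 2** A description fits if and only if, for every node $(p,d)$ and every $t$ with $d\le t<N$, the subterm $x_t/p$ is defined and:

- at an initial-value node, the value stored is $x_d/p$;
- at a split, $x_t/p$ is composite;
- at an atom $a$, $x_t/p=a$;
- at a reference with target $(q,d-c)$, $x_t/p=x_{t-c}/q$.

PROOF: If the description fits, then by descent from the root the stream at $(p,d)$ begins with $x_d/p,\ldots,x_{N-1}/p$. The conditions follow. Conversely, the conditions imply that term $t-d$ of that stream is $x_t/p$. This is proved by induction on $t$ and, for fixed $t$, from the leaves upward. A reference appeals to time $t-c<t$, and every other node appeals at most to its children at time $t$. ∎

An initial-value node of time $N-1$, with everything below it, can be replaced by splits and atoms that spell out its value. This preserves the fit and increases neither delay nor latency. We may therefore assume that a fitting description has depth less than $N$. Its nodes then lie in $P\times\{0,\ldots,N-1\}$, so Lemma 2 can be checked in polynomial time. Storing the whole sample in this way gives delay $N$ and latency $n$.

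### 3.3 Plans

A plan records when each position is split and how each branch ends.

**Definition 3** An *exit* at $p$ is a triple $(q,c,\theta)$ with $0\le\theta<N-c$, of one of two kinds:

- $c\ge1$, $q$ is a prefix of $p$, and $x_{t+c}/p$ and $x_t/q$ are defined and equal for $\theta\le t<N-c$;
- $c=0$, $q=p$, and $x_t/p$ is the same atom for all $\theta\le t<N$.

A *plan* is a full binary tree of positions in $P$, with a time $d(p)$ at each internal position and an exit at each leaf. Write $d^-(p)$ for the time of the parent of $p$, with $d^-=0$ at the root. We require:

- **(P1)** at an internal $p$, $\max\{d^-(p),\tau(p)\}\le d(p)<N$;
- **(P2)** at a leaf $p$ with exit $(q,c,\theta)$ and $q\ne p$, both $\theta\le d(q)$ and $d^-(p)\le d(q)+c$.

The *finishing time* of a leaf $p$ with exit $(q,c,\theta)$ is
$$\mathrm{fin}(p)=\max\{d^-(p),\ \theta+c,\ d^-(q)+c\}.$$

**Lemma 4** (a) A plan yields in polynomial time a fitting description on the same positions, of depth at most $\max_p\mathrm{fin}(p)$. At an internal $p$ it stores $x_t/p$ for $d^-(p)\le t<d(p)$. At a leaf $p$ it stores $x_t/p$ for $d^-(p)\le t<\min\{\mathrm{fin}(p),N\}$.

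(b) A fitting description of depth less than $N$ yields a plan on the same positions, where $d(p)$ is the time of the split at $p$. For the exit $(q,c,\theta)$ of each leaf $p$, both $(q,\theta)$ and $(p,\theta+c)$ are nodes of the description.

PROOF: (a) Store the stated values and split at the internal positions. If $\mathrm{fin}(p)\ge N$, end the branch at time $N$ with any atom. Otherwise end it with the exit's atom if $c=0$, and with a reference to $(q,\mathrm{fin}(p)-c)$ if $c\ge1$. The time of this target is at least $d^-(q)$. For $q\neq p$ it is at most $d(q)$, by (P1) and (P2). So the target is an ancestor. Its time is also at least $\theta$, so Lemma 2 applies.

(b) Give a reference $(p,\theta+c)$ with target $(q,\theta)$ the exit $(q,c,\theta)$. Give an atom $(p,\theta)$ the exit $(p,0,\theta)$. Now apply Lemma 2. ∎

## 4 The Approximation Algorithm

Splitting $q$ later makes (P2) easier to satisfy for exits that point to $q$. But it also postpones the finishing times of exits that point to a child of $q$. The algorithm separates these two effects. It treats the first exactly and accounts for the second by a rounded estimate.

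Fix integers $0\le D<N$ and $s\ge1$, and put $D'=D+s-1$. A *level* is a multiple of $s$ in $[0,D']$.

**Definition 5** A *graded plan* is a plan with a level $u(p)\ge d(p)$ at each internal position, such that $u^-(p)\le u(p)$. Here $u^-$ is defined like $d^-$. We further require:

- **(P3)** at a leaf with exit $(q,c,\theta)$, $\max\{\theta,u^-(q)\}+c\le D'$.

A *context* $\gamma$ for $p$ assigns to each proper prefix of $p$ a level and a time in $\{-1,\ldots,N-1\}$. The times need not be monotone. A *subplan* at $p$ is defined like a graded plan on a tree with internal root $p$. Values at proper prefixes of $p$ are read from $\gamma$, and the two conditions $d^-(p)\le d(p)$ and $u^-(p)\le u(p)$ are omitted.

We need two quantities, each taken to be $-1$ when there is no candidate.

- $\mathit{EXIT}(p,\gamma)$ is the largest $e\in\{0,\ldots,N-1\}$ such that some exit at $p$ satisfies (P2) and (P3), with $e$ in place of $d^-(p)$. It is computed by trying all exits.
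- $\mathit{LATEST}(p,\gamma,j)$ is the largest $d(p)$ in a subplan at $p$ with $u(p)=j$.

A graded plan exists exactly when one of these quantities is nonnegative at the root.

**The LATEST routine.** If $\tau(p)=N$, return $-1$. Otherwise keep a tentative time $d(v)$ for every $v\in P$ with prefix $p$. For $z$ strictly below $p$, let $\gamma_z(d)$ extend $\gamma$ by giving time $d(v)$ and level $j$ to each $v$ from $p$ down to the parent of $z$. Put

$$G_z(d)=\max\Big\{d(z),\ \mathit{EXIT}(z,\gamma_z(d)),\ \max_{j'>j}\mathit{LATEST}(z,\gamma_z(d),j')\Big\}.$$

Call $v$ *satisfied* if $d(v)=-1$, or if $d(v)\ge\tau(v)$ and $d(v)\le G_z(d)$ for both children $z$ of $v$.

1. Initialize $d(v)\leftarrow\min\{j,N-1\}$ for all $v$.
2. While some $v$ is unsatisfied, decrease $d(v)$ by one.
3. Return $d(p)$.

The recursion ends because every recursive call has a higher level.

## 5 Analysis

### 5.1 Soundness and Completeness

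**Lemma 6** A graded plan yields a fitting description of depth at most $D'$. If a fitting description of depth at most $D$ exists, then a graded plan exists.

PROOF: In a graded plan $d^-(p)\le D'$ and $d^-(q)\le u^-(q)$. So (P3) gives $\mathrm{fin}(p)\le D'$, and Lemma 4(a) applies.

For the second claim, take the plan of Lemma 4(b) and let $u(p)$ be $d(p)$ rounded up to a multiple of $s$. Each of its exits has $d^-(q)\le\theta$ and $\theta+c\le D$. Hence $u^-(q)+c\le\theta+s-1+c\le D'$. ∎

### 5.2 Correctness

**Lemma 7** The routine computes $\mathit{LATEST}(p,\gamma,j)$, and can produce a subplan attaining it when it is nonnegative.

PROOF: We use downward induction on $j$. In the definitions of *EXIT* and *LATEST*, the times of the context occur only on the larger side of the inequalities (P2). Therefore $G_z(d)$ is nondecreasing in $d$.

Call an assignment with values in $[-1,\min\{j,N-1\}]$ a *solution* if it satisfies every position. Suppose a solution $d^*$ is pointwise at most the current $d$, and $v$ is unsatisfied under $d$. If $d^*(v)=d(v)$, then by monotonicity $v$ is unsatisfied under $d^*$ too. So $d^*(v)<d(v)$, and step 2 preserves $d^*\le d$. The loop thus ends with the greatest solution.

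Given a subplan with $u(p)=j$, keep its times at the internal positions of level $j$ and put $-1$ elsewhere. Let $v$ be one of these positions. Each child $z$ of $v$ is internal of level $j$, a leaf, or internal of higher level. The corresponding term of $G_z$ is then at least $d(v)$. So this assignment is a solution, and the routine returns at least the subplan's $d(p)$.

Conversely, take a solution with $d(p)\ge0$ and build a subplan downward from $p$. At each child $z$ of an included position of level $j$, choose a term attaining $G_z(d)$. According to the choice, include $z$ with level $j$ and time $d(z)$, make $z$ a leaf, or attach the subplan found recursively. In each case $d(v)\le G_z(d)$, for the parent $v$, supplies the required condition on $d^-(z)$. ∎

### 5.3 Complexity: An Upper Bound

**Theorem 8** Let $k$ be the least delay of a description fitting a sample of pairs of size $n$, and let $0<\varepsilon\le1$. A fitting description of delay at most $(1+\varepsilon)k$ can be found in time $n^{O(1/\varepsilon)}$.

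PROOF: Try $D=0,1,\ldots$ with $s=\lfloor\varepsilon D\rfloor+1$. By Lemmas 6 and 7 a graded plan is found for some $D\le k-1$. It gives delay at most $D+\varepsilon D+1\le(1+\varepsilon)k$.

There are at most $D/s+2\le1/\varepsilon+2$ levels, and this bounds the recursion depth. Each call makes at most $|P|N$ decrements. Each decrement needs polynomial work and polynomially many recursive calls. ∎

### 5.4 Complexity: A Lower Bound

**Theorem 9** Let $G$ be a graph on $m\ge2$ vertices, let $1\le K\le m$, and put $k=5K+5$. One can compute in polynomial time a description of a stream $X$ of pairs over $\{0,1\}$ such that:

1. if $G$ has a $K$-clique, then $X$ has a description of delay at most $k$;
2. otherwise, no description of delay at most $k$ fits the first $k+1$ terms of $X$;
3. for each constant $C$, the first $Ck$ terms of $X$ can be written out in polynomial time.

A description of $X$ will have to trace a monotone path through a grid of positions and times. The rest of the stream tests that path against a list of clauses.

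**Staircases.** Let $J=Km$. A *staircase* is the set of points $(j,t)$ on a path that starts at $(1,0)$, ends in column $J$, and increases $j$ or $t$ by one at each step. Write $j_{ia}=(i-1)m+a$ for $1\le i\le K$ and $1\le a\le m$. The *clauses* are the following sets of points.

- For each $i$, the two singletons $\{(j_{i1},i-1)\}$ and $\{(j_{im},i)\}$.
- For $i<i'$ and equal or nonadjacent vertices $a,a'$, the set $U_{ia}\cup U_{i'a'}$. Here $U_{ia}$ consists of $(j_{i,a+1},i-1)$ if $a<m$, and $(j_{i,a-1},i)$ if $a>1$.

A staircase meeting the singletons steps from time $i-1$ to time $i$ in some column $j_{i,a_i}$. It meets $U_{ia}$ exactly when $a\ne a_i$. Moreover, every choice of $a_1,\ldots,a_K$ arises from such a staircase ending at $(J,K)$. Hence some staircase meets every clause if and only if $G$ has a $K$-clique, and it may then be taken to end at $(J,K)$. By repeating points, we list every clause with exactly four.

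**Tagged streams.** For a stream $Y=Y(0),Y(1),\ldots$, let ${\downarrow_c}Y$ be $Y$ preceded by $c$ zeros, and let $Y^{+t}$ be $Y$ without its first $t$ terms.

A *tag* is a stream $g_i$, $i\ge2$, whose term $t$ is the comb of $1^t0^i$. Any one term reveals both $i$ and $t$. Every $g_i^{+t}$ has the depth-one description $T=\langle g_i(t)\mid\mathbf{cons}(1,T)\rangle$. Define

$$(Y\diamond Z)(t)=[\,[g(t),Y(t)],\ Z(t)\,],$$

where each $\diamond$ in the construction takes the next unused tag $g$.

**Tests.** Put $e_h=h(2K+2)$ and $D=K+e_2=k-1$. A *test of height 0*, for the point $(j,t)$, is the stream $S_j^{+t}$, where $S_j$ is defined below. From tests $\Phi,\Psi$ of height $h-1$ we form a test $M$ of height $h$, whose points are those of $\Phi$ and $\Psi$:

$$
\begin{aligned}
M&=({\downarrow_{K+2}}\Phi)\diamond A, & B&=({\downarrow_K}M)\diamond B',\\
A&=({\downarrow_{K+2}}\Psi)\diamond B, & B'&=({\downarrow_K}A^*)\diamond({\downarrow_{e_h}}A).
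\end{aligned}
$$

The stream $A^*$ equals $A$, except that in terms $0,\ldots,K$ the tag at position $LL$ is replaced by $[1,1]$.

The idea is that a description which splits $A$ late must open the copy of $M$, and one which splits $A$ early must open $A^*$. In either case it meets one of $\Phi,\Psi$ again, with no time to spare.

Let $\Gamma_1,\ldots,\Gamma_r$ be tests of height 2, one for each clause. Set $X=S_1$, where

$$S_j=0\diamond S_{j+1}\quad(1\le j\le J),\qquad S_{J+1}={\downarrow_K}\big(\Gamma_1\diamond(\Gamma_2\diamond\cdots(\Gamma_r\diamond0))\big).$$

There are $Q=O(K^2m^2)$ diamonds. The term $x_t=X(t)$ consists of at most $Q$ tags of size $O(Q+t)$, together with $O(Q)$ atoms and $O(Q)$ copies. Each copy is a subterm of some $x_{t'}$ with $t'\le t-K$, possibly with one tag replaced by $[1,1]$. So $X$ is well defined, and $|x_t|\le(Q+t)^{O(1+t/K)}$. This proves part 3.

**Lemma 10** [COMPLETENESS] A staircase $H$ ending at $(J,K)$ yields in polynomial time a description of $X$ of depth at most $D+K$. If $H$ meets every clause, the depth is at most $D$.

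PROOF: To *open* $Y\diamond Z$ is to split twice and describe the tag, leaving $Y$ and $Z$ to be described. The tag takes one further time step.

Follow $H$, storing a value when $t$ increases and opening $S_j$ when $j$ increases. At time $K$, open $S_J$ and the chain joining the $\Gamma_i$. Now every $S_j^{+t}$ with $(j,t)\in H$ is an ancestor of every test. Tests of height 0 begin after time $K$, so they may refer to these ancestors.

Count time from the beginning of a test. We show that a test of height $h$ can always be finished by time $e_h+K$, and by time $e_h$ if $H$ contains one of its points.

Let $h=0$. If $(j,t)\in H$, use a reference. If $H$ crosses column $j$ later than $t$, store at most $K$ values and then use a reference. If it crosses earlier, then $(j',t)\in H$ for some $j'>j$. Open $S_j^{+t},\ldots,S_{j'-1}^{+t}$ and refer to $S_{j'}^{+t}$.

Let $h\ge1$. In both cases below, $M$ and $A$ are opened before time $K+2$. Their subtests can therefore be finished by time $(K+2)+e_{h-1}+K=e_h$, whatever $H$ is. In both cases ${\downarrow_{e_h}}A$ is described by storing zeros until time $e_h$ and then referring to $A$.

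- *Case: $H$ contains no point of $\Phi$.* Open $M,A,B,B'$ at time 0. At time $K$ the copy of $M$ refers to $M$. Also at time $K$, open $A^*$ and let its right part refer to $B$. Its altered tag needs $K+1$ stored values and one further step, so it ends at time $2K+2\le e_h$. Its copy of $\Psi$ begins at time $2K+2=e_h-e_{h-1}$, and induction gives both bounds.

- *Case: $H$ contains a point of $\Phi$.* Open $M$ at time 0, store $K+1$ values of $A$, and open $A,B,B'$ at time $K+1$. At time $2K+1$ the copy of $A^*$ has become $A^{+(K+1)}$, which is an ancestor, so we store values until then and refer to it. At time $K+1$ the copy of $M$ is $M^{+1}$. Open it, and let its right part refer to $A^{+1}$. Its copy of $\Phi$ begins at time $e_h-e_{h-1}$ and is finished by time $e_h$.

The $\Gamma_i$ begin at time $K=D-e_2$, which gives the depth bounds. There are polynomially many nodes, and by part 3 the stored values have polynomial size. ∎

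Applied to any staircase ending at $(J,K)$, Lemma 10 gives the description promised in Theorem 9. Applied to the staircase of a clique, it proves part 1. The next lemma proves part 2.

**Lemma 11** [SOUNDNESS] If a description $E$ of depth at most $D$ fits $x_0,\ldots,x_{D+1}$, then some staircase meets every clause.

PROOF: Unfold the equations for $X$. Call a position *outer* if a diamond (or $A^*$) sits there, and *inner* if it is the left child of an outer position. Each such position has a tag $g$ and an *offset* $o$. At time $t$ its subterm is undefined, or is 0, or displays $g(t-o)$ or $[1,1]$ in the place of the tag. In the last case its leftmost branch has length 3 for an outer position and 2 for an inner one.

The outer and inner positions used below all display their true tags at time $D+1$, and all their prefixes are outer or inner. A *twin* of $p$ is a proper prefix of the same kind with the same tag. We first prove two facts.

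*(i) A leaf of $E$ at $p$ is a reference to a twin, and its shift is the difference of the offsets. Hence if $E$ reaches a position with no twin, it splits there.*

The leaf is a reference because $x_{D+1}/p$ is composite. If it has shift $c$ and target position $q$, then $x_{D+1}/p=x_{D+1-c}/q$. So kinds and tags agree, and $c$ is the difference of the offsets. Since $c\ge1$, we have $q\ne p$.

*(ii) Suppose $E$ reaches an outer position $p$ that is not composite before time $D$, and $pL$ has no twin. Then $E$ has a leaf at $p$.*

Otherwise $E$ splits $p$ at time $D$, splits $pL$, and reaches the tag at $pLL$. All these nodes and their descendants have time $D$. The tag changes from time $D$ to time $D+1$, so the subterm at some leaf at or below $pLL$ changes too. That leaf is a reference. Its target has time less than $D$, and so lies at a prefix of $p$. One of the leaf's two values is a subterm of a comb and is not 0. But every value other than 0 at a prefix of $p$ has a leftmost branch of length at least 2. This contradicts Lemma 2.

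By (i), $E$ splits the position $R^{j-1}$ of each $S_j$. The set $H$ of points $(j,t)$, $j\le J$, such that $(R^{j-1},t)$ is a node of $E$ is therefore a staircase. Again by (i), $E$ reaches each $\Gamma_i$. It remains to prove the following assertion, which applies to each $\Gamma_i$, by induction on $h$.

> Suppose $E$ reaches a position $p$ at which a test of height $h$ begins at time $b=D-e_h$, and which is not composite earlier. Suppose no proper prefix of $p$ carries a tag created for this test or its subtests, and the only proper prefix carrying the tag of $S_j$ is $R^{j-1}$, for each $j\le J$. Then $H$ contains a point of the test.

For $h=0$ the test is $S_j^{+t}$, with offset $D-t$. By (ii) and (i), $E$ has at $p$ a reference to position $R^{j-1}$ with shift $D-t$. Every value of $S_j$ is composite, so this reference has time $D$. Its target has time $t$, and $(j,t)\in H$.

Let $h\ge1$. The positions of $M,A,B,B'$ and their inner positions have no twins. So $E$ splits them and reaches the three copies ${\downarrow_K}M$, ${\downarrow_K}A^*$ and ${\downarrow_{e_h}}A$. The only twin of each copy is the original $M$ or $A$. The inner positions of the copies have no twins, because the path to them leaves $M$ and $A$ to the right.

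The copy ${\downarrow_{e_h}}A$ begins at time $D$. By (ii) and (i) it refers to the position of $A$ with shift $e_h$. Thus $E$ reaches $A$ by time $D-e_h=b$, and so *it splits $M$ by time $b$*. There are two cases.

- *Case: $E$ splits $A$ after time $b+K$.* A leaf at the copy of $M$ would have time greater than $b+K$ and shift $K$. Its target would lie at the position of $M$ with time greater than $b$, and no such node exists. So $E$ splits this copy and its inner position, and reaches its copy of $\Phi$.

- *Case: $E$ splits $A$ by time $b+K$.* A leaf at $A^*$ would have shift $K$ and a target of time at most $b+K$. Lemma 2 at time $b+2K\le D$ would give $A^*(K)=A(K)$, which is false. So $E$ splits $A^*$ and its inner position, and reaches its copy of $\Psi$.

The subtest reached begins at time $b+2K+2=D-e_{h-1}$ and is not composite earlier. The path to it adds only tags of $M,A,B,B'$. The inductive hypothesis applies. ∎

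This completes the proof of Theorem 9.

**Corollary 12** Deciding whether a sample of pairs over $\{0,1\}$ has a fitting description of delay at most $k$ is NP-complete, and W[1]-hard with parameter $k$. Under ETH, for no computable $f$ can this be decided in time $f(k)n^{o(k)}$, or the least delay be approximated within $1+\varepsilon$ in time $f(\varepsilon)n^{o(1/\varepsilon)}$.

The lower bounds hold even if the sample has length $Ck$, for any fixed integer $C\ge2$, and comes with a description of the entire stream. Computing the least delay of a stream from a description of it is also NP-hard.

PROOF: Membership in NP was noted after Lemma 2. Theorem 9 is a polynomial reduction from CLIQUE with $k=O(K)$. With $\varepsilon=1/(k+1)$ we have $(1+\varepsilon)k<k+1$, so an approximation decides the exact question. ∎

## 6 Latency

### 6.1 Motivation

The confidence measure of [7] ranks consistent hypotheses by latency. Latency is a sum over all branches, whereas delay is a maximum, so the method of Section 4 does not apply directly. We instead ignore the condition $d^-(p)\le d(q)+c$ of (P2), which leaves a covering problem. We then restore the condition at the price of squaring the latency. Section 6.4 shows that the square is unavoidable unless P = NP.

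### 6.2 Profiles

Fix a guess $\lambda$ for the least latency, and put $w(p,t)=\sum_{u<t}|x_u/p|$.

**Definition 13** A *profile* is a sequence $\sigma_0,\ldots,\sigma_{N-2}$ of nonnegative integers, with sum $\|\sigma\|$. Relative to a profile:

- $(p,t)$, with $t<N$, is *cheap* if $|x_u/p|\le\sigma_u$ for all $u<t$;
- an exit $(q,c,\theta)$ at $p$ is *usable* if $(q,\theta)$ is cheap and $w(p,\theta+c)\le\lambda$;
- $p\in P$ is *uncovered* if no prefix of $p$ has a usable exit.

The profile is *adequate* if, for every uncovered $p$, we have $\tau(p)<N$ and $(p,\tau(p))$ is cheap.

**Lemma 14** An adequate profile with $I$ uncovered positions yields in polynomial time a fitting description of latency at most $(2I+1)(\|\sigma\|+\lambda+1)$.

PROOF: The uncovered positions are closed under prefixes. Make them the internal positions of a tree with $2I+1$ positions. Each leaf has a usable exit, and we choose one.

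For any $p\in P$, let $d(p)$ be the largest $t$ for which there are indices $0\le i_0<\cdots<i_{t-1}\le N-2$ with

$$|x_u/p|\le\sigma_{i_u}\qquad(0\le u<t).$$

This can be computed greedily. From the definition, $d$ is nondecreasing along branches, $w(p,d(p))\le\|\sigma\|$, and $d(p)\ge t$ whenever $(p,t)$ is cheap. This gives (P1) and the condition $\theta\le d(q)$ of (P2).

For the other condition, let $p$ be a leaf with exit $(q,c,\theta)$, $q\ne p$, and put $e=d^-(p)\le d(p)$. If $e\le\theta+c$, the condition follows from $\theta\le d(q)$. Otherwise take indices $i_0<\cdots<i_{e-1}$ for $p$. For $q$, use the index $u$ when $u<\theta$, and the index $i_{u+c}$ when $\theta\le u<e-c$. The first group works because $(q,\theta)$ is cheap. The second works because $x_u/q=x_{u+c}/p$. The indices increase because $i_{\theta+c}\ge\theta+c$. Hence $d(q)\ge e-c$, and we have a plan.

Now apply Lemma 4(a). An internal position stores values of total size at most $\|\sigma\|$. At a leaf, the values stored before time $\theta+c$ total at most $\lambda$. The later ones are among the values $x_u/q$ with $\theta\le u<d^-(q)$, and total at most $\|\sigma\|$. ∎

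### 6.3 An Upper Bound

**Theorem 15** Fix $\varepsilon>0$. Given a sample of pairs of size $n$ whose fitting descriptions have least latency $\lambda$, one can find in polynomial time a fitting description of latency

$$O\big(\min\{\lambda^3,\ \lambda^2n^\varepsilon,\ \lambda n^{1/2+\varepsilon}\}\big).$$

PROOF: We run the two constructions below for each guess $\lambda=1,\ldots,n$, skipping any run that fails. We return the best result, counting the trivial description of latency $n$ as a candidate.

Consider the correct guess, and an optimal description $E$ of depth less than $N$, with its exits from Lemma 4(b). Every node $(p,t)$ of $E$ has $w(p,t)\le\lambda$. Indeed, for $u<t$ the value $x_u/p$, if defined, is a subterm of the value stored at time $u$ above that node.

*First construction.* Take $\sigma_u=\lambda$ for $u<\lambda$, and $\sigma_u=0$ otherwise. The depth of $E$ is less than $\lambda$, so all its nodes are cheap and all its exits usable. Every uncovered position is thus one that $E$ splits. The profile is adequate, $I<\lambda$, and $\|\sigma\|\le\lambda^2$. Lemma 14 gives latency $O(\lambda^3)$.

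*Second construction.* Form a digraph with vertices $(p,t)$ for $p\in P$ and $0\le t<N$, and a terminal $z_p$ for each $p\in P$. Its root is the empty position at time 0. Its edges are:

- $(p,t)\to(p,t+1)$, of cost $|x_t/p|$;
- $(p,t)\to(p',t)$, of cost 0, for each child $p'\in P$ of $p$;
- $(p,t)\to z_p$, of cost 1, if $t\ge\tau(p)$;
- $(q,\theta)\to z_p$, of cost 0, if some prefix $p'$ of $p$ has an exit $(q,c,\theta)$ with $w(p',\theta+c)\le\lambda$.

The nodes of $E$ form a tree in this graph, whose cost is the total size of the initial values. If $E$ splits $p$, attach $z_p$ at cost 1. Otherwise $E$ has a leaf at a prefix of $p$, and we attach $z_p$ at cost 0. Since $E$ has fewer splits than leaves, this Steiner tree costs at most $\lambda$.

By [2] we can find a solution of cost $\Lambda=O(\lambda n^{\varepsilon/2})$. Let $\sigma_t$ be the total cost of its edges from time $t$ to time $t+1$, so that $\|\sigma\|\le\Lambda$. A path to $(p,t)$ leaves each time $u<t$ at a prefix of $p$, so every vertex $(p,t)$ that the solution reaches is cheap.

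If the solution enters $z_p$ at cost 0, then $p$ is covered. So for each uncovered $p$ it enters $z_p$ at cost 1, from a cheap $(p,t)$ with $t\ge\tau(p)$. Hence $\sigma$ is adequate and $I\le\Lambda$. Lemma 14 gives latency $O(\lambda^2n^\varepsilon)$.

Finally, $\min\{n,\lambda^2n^\varepsilon\}\le\lambda n^{(1+\varepsilon)/2}$. ∎

### 6.4 A Lower Bound

**Theorem 16** Let $0<\varepsilon<1/2$. Unless P = NP, no polynomial-time algorithm finds, for every sample of pairs over $\{0,1\}$, a fitting description of latency $O(\lambda^{2-\varepsilon})$. The same holds for latency $O(\lambda n^{1/2-\varepsilon})$.

PROOF: Take a 3-SAT formula with $m$ clauses and $\ell=3m$ literal occurrences. List the occurrences variable by variable, positive before negative, and let $t(o)\in\{0,\ldots,\ell-1\}$ be the rank of occurrence $o$. Exchange the positive and negative blocks of each variable, and let $j(o)$ be the new rank. Two occurrences are ordered oppositely by $t$ and $j$ exactly when they are complementary.

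Let $W\ge m$. Let $V_i$ be the comb of $1^{W+i}$, let $Z$ be the comb of $0^{\ell+1}$, and put $C_i=[V_i,Z]$. Write $0^j\cdot y$ for $[0,[0,\ldots[0,y]\ldots]]$ with $j$ zeros. The sample is

$$x_{t(o)}=0^{j(o)}\cdot C_i\quad(o\text{ in clause }i),\qquad x_\ell=0^\ell\cdot[C_1,[C_1,\ldots[C_m,0]\ldots]],$$

where the last list contains $W$ copies of each $C_i$. Its size is $n=O(mW^2)$.

*Suppose the formula is satisfiable.* Choose a true occurrence $o$ in each clause. The points $(j(o),t(o))$ lie on one monotone path from $(0,0)$ to $(\ell,\ell)$. Follow this path through the nodes $(R^j,t)$, which is possible because each $R^j$ with $j<\ell$ is composite in every example. At each $R^jL$ with $j<\ell$, store values until time $\ell$ and end with the atom 0. At time $\ell$, split the list and let each copy of $C_i$ refer to the node of its chosen occurrence.

The stored values total at most $\sum_{t<\ell}|x_t|=O(mW)$, and there are $O(mW)$ leaves. So $\lambda=O(mW)$.

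*Suppose the formula is unsatisfiable.* Let $E$ be a fitting description, which we may assume has depth at most $\ell$. Its nodes $(R^j,t)$ lie on one branch, so they cannot include the points of two complementary occurrences. Hence there is a clause $i$ such that $(R^{j(o)},t(o))$ is a node for none of its occurrences $o$.

Consider an atom of a copy of $V_i$ in $x_\ell$. The enclosing $C_i$ lies at some position $R^aL$ with $a\ge\ell$. The branch of $E$ toward this atom ends in a leaf $(p,d)$. Suppose that this leaf is a reference with target $(q,d-c)$, so that $x_\ell/p=x_{\ell-c}/q$.

- *Case: $p$ is a prefix of $R^a$.* Then $C_i$ is the left half of a subterm of $x_\ell/p$. This happens in no earlier example.

- *Case: $p=R^aL$.* Then $q=R^{j(o)}$ and $\ell-c=t(o)$ for an occurrence $o$ in clause $i$. The position $q$ is always composite, while $x_{\ell-1}/p$ is 0 or undefined. So $d=\ell$, and the target is $(R^{j(o)},t(o))$. This contradicts the choice of $i$.

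- *Case: $R^aLL$ is a prefix of $p$.* Then $x_\ell/p$ contains no 0. But in an earlier example, every defined subterm at a prefix of $p$ contains a 0.

The leaf is therefore an atom, at the position of the chosen atom. There are $W$ copies of $V_i$, each with more than $W$ atoms, so $E$ has latency greater than $W^2$.

Now take $W=m^{\lceil3/\varepsilon\rceil}$. For satisfiable formulas, $\lambda^{2-\varepsilon}=O(m^2W^{2-\varepsilon})$ and $\lambda n^{1/2-\varepsilon}=O(m^{3/2}W^{2-2\varepsilon})$. Both are $o(W^2)$, so an algorithm with either guarantee would decide 3-SAT. ∎

## 7 Summary

For streams of pairs, the exponent in Laird and Saul's $n^{O(k)}$ bound has the right order under ETH, and the difficulty remains when the whole stream is known. It comes from demanding exactly the least delay: any fixed relative slack gives polynomial time. Least latency is much harder to approach. Its polynomial-time approximation ratio is $n^{1/2}$, up to factors $n^\varepsilon$, unless P = NP.

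Our algorithms guarantee a fit to the sample. We have made no claim about how many examples ensure correct extrapolation. Two questions about latency remain open. For guarantees in terms of $\lambda$ alone, we have located the best exponent only between 2 and 3. Also, Theorem 16, unlike Theorem 9, concerns a finite sample, and we do not know whether its exponent persists when the whole stream is given.

## References

[1] P. Bonizzoni, G. Della Vedova, R. Dondi, G. Fertin, R. Rizzi, and S. Vialette. Exemplar longest common subsequence. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 4:535–543, 2007.

[2] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *Journal of Algorithms*, 33:73–91, 1999.

[3] J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72:1346–1367, 2006.

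[4] R. Downey and M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[5] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37:302–320, 1978.

[6] P. Jeavons and M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79:327–339, 1995.

[7] P. Laird and R. Saul. The extrapolation of elementary sequences. Technical Report FIA-92-31, NASA Ames Research Center, 1992.

[8] P. Laird, R. Saul, and P. Dunning. A model of sequence extrapolation. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, pages 84–93, 1993.

[9] J. Massey. Shift-register synthesis and BCH decoding. *IEEE Transactions on Information Theory*, 15:122–127, 1969.

[10] L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, 40:95–142, 1993.
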